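# A Mehrotra-Type Algorithm Whose Complexity Is Governed by the Power-Law Pieces of the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi, Peng and Terlaky proved that a safeguarded feasible version of Mehrotra's algorithm solves a linear optimization problem with $n$ variables and $m$ equations in $O(nL)$ iterations, where $L=\log((x^0)^Ts^0/\epsilon)$. We give a safeguard that extrapolates the logarithms of the iterates. Its cost is governed by the number $\Pi$ of intervals on which every coordinate of the central path follows a power law, up to a factor polynomial in $n$.

From a feasible point in a fixed wide neighborhood, and in exact real arithmetic, the algorithm needs $O(\Pi\log n\,\log(2+L))$ matrix factorizations, and never more than $O(L+\log n)$. Each factorization serves $\tilde O(\sqrt n)$ backsolves, or $\tilde O(\sqrt{\min(m,n-m)})$ in a randomized version.

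The number $\Pi$ is at most the number of segments of any polygonal path through the neighborhood, and it can be much smaller. On an explicit family, every such path has $\Omega(n/\log n)$ segments, while our algorithm uses $O(\log^2n)$ factorizations and $\tilde O(\sqrt n)$ backsolves in total.

**Keywords:** Linear Optimization, Mehrotra-Type Algorithm, Wide Neighborhood, Straight Line Complexity, Superlinear Convergence.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Most interior point codes descend from the predictor-corrector method of Mehrotra [13]. They factorize a matrix and then reuse the factors for several right hand sides. This paper asks how few factorizations and backsolves a safeguard for that method can guarantee.

We study the *Linear Optimization* (LO) problem and its dual,
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
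where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. Since $s$ determines $y$, we work with pairs $(x,s)$. The set $\mathcal F^0$ of feasible pairs with $x,s>0$ is assumed nonempty. On pairs satisfying the equality constraints the gap $x^Ts$ is an affine function, and any two such pairs obey
$$x^Ts'+x'^Ts=x^Ts+x'^Ts'.\tag{1}$$
The central path consists of the pairs $(x(\mu),s(\mu))\in\mathcal F^0$ with $x(\mu)s(\mu)=\mu e$. With $\mu_g=x^Ts/n$, its wide neighborhood is
$$\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0: xs\ge\gamma\mu_ge\}.$$

A *Mehrotra step* computes two directions in $\operatorname{null}(A)\times\operatorname{range}(A^T)$ from
$$s\Delta x^a+x\Delta s^a=-xs,\qquad s\Delta x+x\Delta s=(1-\alpha_a)^3\mu_ge-xs-\Delta x^a\Delta s^a,$$
where $\alpha_a\le1$ is the largest feasible step along the first direction. It then moves along the second direction without leaving $\mathcal N_\infty^-(\gamma)$.

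Salahi, Peng and Terlaky [17] showed that such steps can be very short. With safeguards they obtained bounds of $O(n^2L)$ and $O(nL)$ iterations, where $L=\log((x^0)^Ts^0/\epsilon)$. Later work reduced the dependence on $n$. Liu, Liu and Cong [12] reached $O(\sqrt nL)$ iterations by adding a second order corrector to the direction of Ai and Zhang [1]. The randomized method of Lee and Sidford [11] solves $\tilde O(\sqrt mL)$ linear systems with changing matrices. Jiang, Kyng and Zöcklein [8] need only $O(L+\log n)$ long steps, each of which forms an $n\times n$ projection matrix.

A second line of work replaces $L$ by the *straight line complexity* $S$. This is the least number of segments in a polygonal path that achieves the required gap reduction inside a wide neighborhood. Allamigeon, Dadush, Loho, Natura and Végh [2] need $\tilde O(n^{1.5}S)$ iterations. Dadush, Ma, Natura and Végh [6] traverse each segment in roughly matrix multiplication time. A method whose steps stay in the neighborhood cannot take fewer than $S$ of them.

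Our bound depends on a smaller quantity, the number $\Pi\le S$ of power-law pieces of the central path. The iterates of our algorithm lie in $\mathcal N_\infty^-(\gamma)$, but the segments joining them need not. For fixed $\gamma$, Theorem 4.3 bounds the number of factorizations by
$$O\big(\min\{\Pi\log n\,\log(2+L),\ L+\log n\}\big),$$
with $\tilde O(\sqrt r)$ backsolves for each. Here $r=n$ in the deterministic version and $r=\min(m,n-m)$ in the randomized one. The second term of the minimum matches the count in [8], with a number of solves that matches [11] up to logarithms. The first term is the main result. It can be smaller than both $L$ and $S$ by a factor $\Omega(n/\log^3n)$.

Section 2 introduces $\Pi$ and compares it with $S$. Section 3 develops the routine used by our corrector. Section 4 states the algorithm and bounds its complexity, and Section 5 treats its asymptotic rate. Section 6 discusses limitations. Four technical lemmas are deferred to the Appendix.

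**Conventions:** Operations on vectors are componentwise, and $e$ is the all-one vector. For $w>0$ let $W=\operatorname{diag}(w)$, $H_w=AWA^T$ and $P_w=A^TH_w^{-1}A$. A *factorization* is that of some $H_w$, and a *backsolve* is one product with the corresponding $P_w$. We put
$$\sigma_i(w)=(P_w)_{ii}=\max\Big\{u_i^2: u\in\operatorname{range}(A^T),\ \sum_jw_ju_j^2\le1\Big\}.$$
Thus $\sigma(w)$ is nonincreasing and homogeneous of degree $-1$ in $w$, with $\sigma_i(w)\le1/w_i$ and $w^T\sigma(w)=m$. Arithmetic is exact and includes $\exp$, $\log$ and square roots. The symbol $\tilde O$ hides a fixed power of $\log n$ and, for randomized statements, one further logarithm specified in Theorem 4.3.

## 2 Motivation

In this section we show that a straight segment in the neighborhood forces a power law with exponents $0$ and $1$. An example then shows that other exponents can persist for a long time.

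Let $\mu_0=(x^0)^Ts^0/n$, assume $L>0$, and put $\xi(t)=\log x(\mu_0\exp(-t))$. Given $E>0$, call an interval a *piece* if some affine map $a:R\to R^n$ satisfies $\|\xi(t)-a(t)\|_\infty\le E$ on it. On a piece, each $x_i(\mu)$ is within a factor $\exp(E)$ of some $C_i\mu^{p_i}$. We define $\Pi(E)$ as the least number of pieces into which $[0,L]$ can be divided.

The first lemma collects standard consequences of (1); see [2, 19].

**Lemma 2.1** *If $(x,s)\in\mathcal N_\infty^-(\theta)$, then $x$ and $s$ are within a factor $2n/\theta$ of $x(\mu_g)$ and $s(\mu_g)$. Moreover, $\|\xi(t+\delta)-\xi(t)\|_\infty\le\delta+\log 2n$ for $\delta\ge0$.*

**Proof:** By (1), $x^Ts(\mu_g)+x(\mu_g)^Ts=2n\mu_g$. Hence $x\le2nx(\mu_g)$ and $s\le2ns(\mu_g)$, and $xs\ge\theta\mu_ge$ gives the lower bounds. For $\mu'\le\mu$, (1) likewise gives $x(\mu')\le2nx(\mu)$ and $s(\mu')\le2ns(\mu)$. The last inequality says that $x(\mu')\ge\mu'x(\mu)/(2n\mu)$. □

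The next lemma is the polarization argument of [2].

**Lemma 2.2** *Let a segment in $\mathcal N_\infty^-(\theta)$ have endpoints with $\mu_g=\mu_1$ and $\mu_g=\mu_2<\mu_1$. For each $i$, one of $x_i(\mu)$ and $s_i(\mu)$ stays within a factor $8n^2/\theta^2$ of a constant on $[\mu_2,\mu_1]$.*

**Proof:** Let $(x,s)$ and $(x',s')$ be the endpoints, in this order. By (1), $x_i's_i\le2n\mu_1$, so $x_i'\le2nx_i/\theta$. Similarly $s_i'\le2ns_i/\theta$.

Put $\lambda=\theta/(4n)$. At $\lambda(x,s)+(1-\lambda)(x',s')$ the $i$th product is at least $\theta\lambda\mu_1\ge4\lambda^2x_is_i$. Therefore $x_i'\ge\lambda x_i$ or $s_i'\ge\lambda s_i$. The corresponding coordinate stays within a factor $4n/\theta$ of its initial value along the segment. Now apply Lemma 2.1. □

Since $x_i(\mu)=\mu/s_i(\mu)$, every segment determines a piece.

**Corollary 2.3** *If a polygonal path with $S$ segments in $\mathcal N_\infty^-(\theta)$ leads from gap $n\mu_0$ to gap at most $\epsilon$, then $\Pi(E)\le S$ for all $E\ge\log(8n^2/\theta^2)$.*

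To see how much smaller $\Pi$ can be, consider the following problem in dual form, with $n=4k+1$ inequalities:
$$\min\ y_0\quad\text{s.t.}\quad 2^{-j}\pm y_j\ge0,\quad 2^jy_0\pm y_j\ge0\quad(j=1,\dots,k),\qquad y_1+\dots+y_k\ge0.\tag{2}$$
It is strictly feasible and its only optimal solution is $y=0$, so $\mathcal F^0\ne\emptyset$. We start at the central point with gap $1$ and take $\epsilon=4^{-k}$.

**Proposition 2.4** *For (2), $\Pi(E)=1$ whenever $E\ge\log4n$. Every polygonal path in $\mathcal N_\infty^-(\theta)$ from gap $1$ to gap at most $\epsilon$ has $\Omega(n/\log(n/\theta))$ segments.*

**Proof:** Let $\nu=n\mu\in[4^{-k},1]$. Let $\bar s_i$ be the largest value of the $i$th slack over feasible points with $y_0\le\nu$. The central point is such a point, and each such point has $x(\mu)^Ts\le2\nu$. Thus $s_i(\mu)\le\bar s_i\le2ns_i(\mu)$.

For the first two groups of constraints, $\bar s_i$ lies in $[2^{-j},2^{1-j}]$ and $[2^j\nu,2^{j+1}\nu]$, respectively. For the last constraint, with $j^*=-\frac12\log_2\nu\in[0,k]$,
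$$\bar s_n=\sum_{j=1}^k\min(2^{-j},2^j\nu)=\sqrt\nu\sum_{j=1}^k2^{-|j-j^*|}\in[\sqrt\nu/2,\ 4\sqrt\nu].$$
Every $s_i(\mu)$, and hence every $x_i(\mu)$, is therefore within a factor $4n$ of a single power law.

The exponent of $s_n$ is $1/2$. By Lemma 2.2, one segment can cover a ratio of at most $(32n^3/\theta^2)^4$ within the range $[4^{-k},1]$. This gives the lower bound. □

The example suggests predicting $\log x$ as an affine function of $\log\mu$. Such a prediction is generally infeasible and is accurate only up to a polynomial factor, so it needs a strong corrector. Logarithmic variables also underlie the method of Permenter [15].

## 3 Halving the Gap with One Factorization

In this section we construct the basic step of the corrector. We first find a nearly nonnegative pair with prescribed lower bounds on its products, and then average several such pairs.

Fix $r\in[1,n]$. An *estimate* for $w$ is a vector $\tilde\sigma\ge\sigma(w)$ with $w^T\tilde\sigma\le4r$. If $n\le4r$, we may take $\tilde\sigma=1/w$. If $m\le2r$, Lemma A.4 provides a random estimate. Set
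$$\beta=\tfrac1{80},\qquad Q=200n^2,\qquad J=\lceil\log_2(Q/\beta^4)\rceil,\qquad\Lambda=320rJ^2.$$
A triple $(x,s,g)$ is *certified at level $\nu$* if $(x,s)\in\mathcal F^0$, $0<g\le s$, and
$$x^Ts\le\nu,\qquad xs\ge(\nu/Q)e,\qquad\sigma(x/g)\le\lambda g^2,\quad\text{where }\lambda=\Lambda/\nu.\tag{3}$$
The last condition bounds leverage scores, in the spirit of [11].

Fix such a triple, put $w=x/g$, and let $\omega\ge(\nu/Q)e$ satisfy $e^T\omega\le\nu$. Define
$$\ell=4\log Q,\qquad\eta=\beta/(2\ell),\qquad\kappa=\lambda/\eta^2,\qquad B=11\nu\ell.$$
Equip $\operatorname{range}(A^T)$ with the inner product $\langle u,u'\rangle=\kappa u^TWu'$ and its norm $\|\cdot\|$. The gradient of $u\mapsto a^Tu$ is then $P_wa/\kappa$, which costs one backsolve. By (3), each functional $u\mapsto\check u_i:=u_i/(\eta g_i)$ has norm at most $1$.

Let $\varphi(q)=-\log q$ for $q\ge1$ and $\varphi(q)=\exp(1-q)-1$ for $q\le1$. Then $0<\varphi''\le-\varphi'$, and $\log\varphi''$ is $2$-Lipschitz. On $\operatorname{range}(A^T)$ define
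$$q_i=\frac{s_i+u_i}{\eta s_i},\qquad f(u)=x^Tu+\sum_i\omega_i\big(\varphi(q_i)-\log\eta\big),\qquad\zeta_i=-\omega_i\varphi'(q_i),\qquad z_i=\frac{\zeta_i}{\eta s_i}.$$
Thus $f(0)=0$ and $\nabla f(u)=P_w(x-z)/\kappa$.

**Lemma 3.1** *We have $f\ge-B$. If $f(u)\le0$, then $\|u\|\le\kappa\eta B$, $e^T\zeta\le B$, and*
$$z(s+u)\le\omega\le z(s+u+\beta s).\tag{4}$$

**Proof:** Put $a_i=\eta x_is_i$. Both $2\omega_i/a_i$ and $3a_i/\omega_i$ are at most $Q^4=\exp(\ell)$. Dropping the index, we claim that
$$aq+\omega\varphi(q)\ge\tfrac12(a|q|+\zeta)-2(a+\omega)\ell.$$
For $q\ge1$, use $\zeta\le\omega$ and $\omega\log q\le aq/2+\omega\log(2\omega/a)-\omega$. For $q<1$ we have $\omega\varphi(q)=\zeta-\omega$, which settles the case $q\ge0$. For $q<0$, use also $|q|\le\log(\zeta/\omega)\le\zeta/(3a)+\log(3a/\omega)$.

Summation gives $f(u)\ge\frac12\sum_i(a_i|q_i|+\zeta_i)-5\nu\ell$. If $f(u)\le0$, it follows that $e^T\zeta\le B$ and $x^T|u|\le B$. Hence
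$$\|u\|^2=\kappa\eta\sum_ix_i|u_i||\check u_i|\le\kappa\eta B\|u\|.$$
Also $\zeta_i\le B$ gives $q_i\ge1-\log(11\ell Q)\ge-\ell$. Finally, (4) reads $\zeta_iq_i\le\omega_i\le\zeta_i(q_i+2\ell)$. For $q_i\ge1$ this follows from $\zeta_iq_i=\omega_i$. For $q_i<1$ it follows from $q_i\exp(1-q_i)\le1$ and $\zeta_i\ge\omega_i$. □

The next proof minimizes $f$ over growing subspaces, an idea that goes back to Nemirovski; see [14]. Charging directions of large curvature to a matrix norm, with a dyadic amortization, is adapted from Karmarkar, O'Carroll and Sidford [9].

**Lemma 3.2** *With $\tilde O(\sqrt r)$ backsolves for $w$ and $\tilde O(nr^2)$ other operations, one finds $(\hat x,\hat s)$ satisfying the equality constraints and*
$$\hat x+\beta x>0,\qquad(\hat x+\beta x)(\hat s+\beta s)\ge\omega,\qquad\hat x^T\hat s\le e^T\omega+2\beta\nu.$$

**Proof:** Let $\Psi(G)=(B/n)\sum_i\cosh\check G_i$ and $\delta_0=\beta\nu/(\kappa\eta B)$. The number $T\ge2$ of steps is chosen below. Start with $U_0=\{0\}$ and $u_0=G_0=0$.

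*The recursion.* At step $t=0,\dots,T-1$, write $\nabla f(u_t)=\rho_t+h_t$ with $\rho_t\in U_t$ and $h_t\perp U_t$. Assume for now that $h_t\ne0$. Let $\zeta_t,z_t$ be the values of $\zeta,z$ at $u_t$, and let $\pi_t=(B/n)\cosh\check G_t$. Set
$$c_t=\|h_t\|+\sum_i(\zeta_{t,i}+\pi_{t,i})\frac{\check h_{t,i}^2}{\|h_t\|^2},\qquad\alpha_t=\frac1{2c_t},$$
$$G_{t+1}=G_t+\alpha_th_t,\qquad U_{t+1}=U_t+\operatorname{span}\{h_t,\nabla\Psi(G_{t+1})\}.$$
Then choose $u_{t+1}\in U_{t+1}$ such that
$$f(u_{t+1})\le f(u_t-\alpha_th_t),\quad\|\rho_{t+1}\|\le\delta_0,\quad f(u_{t+1})\le f\Big(\frac{u_{t+1}+u_l}2\Big)+\frac BT\quad(l\le t).\tag{5}$$
Lemma A.3 does this without backsolves, so a step costs two backsolves.

*The sum $G_t$ stays small.* Since $|\alpha_t\check h_{t,i}|\le\frac12$, no $\zeta_i$ or $\pi_i$ more than doubles along a step of length $\alpha_t$. Taylor's theorem and $h_t\perp\nabla\Psi(G_t)$ give
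$$f(u_{t+1})\le f(u_t)-\tfrac12\alpha_t\|h_t\|^2,\qquad\Psi(G_{t+1})\le\Psi(G_t)+\tfrac12\alpha_t\|h_t\|^2.$$
Because $f\ge-B$ and $\Psi(0)=B$, we obtain
$$\sum_t\|h_t\|^2/c_t\le4B,\qquad\Psi(G_t)\le2B,\qquad|\check G_{T,i}|\le\log4n.\tag{6}$$

*The steps are long on average.* Let $l<t$. Apply Lemma A.1 to each term of $f$, from the midpoint of $u_l$ and $u_t$ to both endpoints. With (5) this yields
$$\tfrac12\big\|\sqrt{\zeta_t}-\sqrt{\zeta_l}\big\|_2^2\le f(u_l)+f(u_t)-2f\Big(\frac{u_l+u_t}2\Big)\le f(u_l)-f(u_t)+\frac{2B}T.$$
Lemma A.2, with $V_t=-2f(u_t)+4Bt/T$, gives $\sum_i\max_t\zeta_{t,i}=O(B\log^2T)$.

Next let $p_t\in R^{2n}$ have the entries $(B/2n)\exp(\pm\check G_{t,i})$. All $h_j$ with $j\ge l$ are orthogonal to $\nabla\Psi(G_l)$. Lemma A.1 therefore gives
$$\|\sqrt{p_t}-\sqrt{p_l}\|_2^2\le\Psi(G_t)-\Psi(G_l).$$
By Lemma A.2, $\sum_i\max_t\pi_{t,i}=O(B\log^2T)$ as well.

The $h_t$ are mutually orthogonal, so Bessel's inequality gives $\sum_t\check h_{t,i}^2/\|h_t\|^2\le1$ for each $i$. Put $K=\sum_tc_t$. By (6) and the Cauchy–Schwarz inequality, $\sum_t\|h_t\|\le2\sqrt{BK}$. Thus $K\le2\sqrt{BK}+O(B\log^2T)$, and so $K=O(B\log^2T)$.

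It follows that $\alpha:=\sum_t\alpha_t\ge T^2/(2K)$. Since $\kappa\eta B=O(\Lambda\ell^2)$, a suitable $T=O(\sqrt\Lambda\log^{5/2}n)$ ensures
$$\alpha\ge2\kappa\eta\log(4n)/\beta.\tag{7}$$

*The output.* Let $\bar u,\bar z,\bar\rho$ be the averages of $u_t,z_t,\rho_t$ with weights $\alpha_t/\alpha$. Put
$$\hat s=s+\bar u,\qquad\hat x=\bar z+WP_w(x-\bar z).$$
Then $A\hat x=Ax$. We have $P_w(x-\bar z)=\kappa(G_T/\alpha+\bar\rho)$. By (6), (7) and $\kappa\eta\delta_0\le\beta/2$, its $i$th entry is at most $\beta g_i$ in absolute value. Thus $|\hat x-\bar z|\le\beta x$. If some $h_t$ vanishes, we stop and give all the weight to that $t$. Then $P_w(x-\bar z)=\kappa\rho_t$, and the same bound holds.

Now $\hat x+\beta x\ge\bar z>0$. By (4) and the Cauchy–Schwarz inequality, $\bar z(\hat s+\beta s)\ge\omega$. Lastly, Lemma 3.1 gives
$$z_t^Ts+x^Tu_t=z_t^T(s+u_t)+\langle\rho_t,u_t\rangle\le e^T\omega+\beta\nu.$$
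By (1), $\hat x^T\hat s=\hat x^Ts+x^T\bar u\le\bar z^Ts+x^T\bar u+\beta\nu$, which proves the gap bound. The operation count follows from Lemma A.3. □

It remains to restore the certificate at the lower level. The update of $g$ below is a one-sided form of the Lewis weight iteration of [5].

**Theorem 3.3** *Suppose that all estimates are valid. From a triple certified at level $\nu$ one obtains a triple $(x',s',g')$ certified at level $\nu/2$, with $x's'\ge\frac{3\nu}{8n}e$. The cost is one factorization, $\tilde O(\sqrt r)$ backsolves and $\tilde O(nr^2)$ other operations.*

**Proof:** Factorize $H_{x/g}$. Start from $\bar x=\beta x$, $\bar s=\beta s$ and $\bar g=g/\beta$. Call $i$ *bad* if $\bar g_i>\bar s_i$. Perform the following round $J$ times.

1. Obtain an estimate $\tilde\sigma$ for $\bar x/\bar g$, and put $\tau=\tilde\sigma\bar x/\bar g$.
2. Halve $\bar g_i$ for each bad $i$ with $\tilde\sigma_i\le\lambda\bar g_i^2/4$.
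3. Apply Lemma 3.2 to the original triple with $\omega=\nu\big(\frac{2e}{5n}+\frac{\tau}{20e^T\tau}\big)$. Add $(\hat x+\beta x)/J$ to $\bar x$ and $(\hat s+\beta s)/J$ to $\bar s$.

Return $(x',s',g')=(\bar x,\bar s,\bar g)/(1+2\beta)$.

The pair $(x',s')$ is positive. It is a convex combination of $(x,s)$, with weight $2\beta/(1+2\beta)$, and the pairs $(\hat x,\hat s)$. Hence it is feasible, with gap at most $(0.45+4\beta)\nu=\nu/2$. By the Cauchy–Schwarz inequality, its products are at least $2\nu/(5n(1+2\beta)^2)\ge3\nu/(8n)$.

The inequality $\sigma(\bar x/\bar g)\le\lambda\bar g^2$ holds initially by homogeneity. It persists because $\bar x/\bar g$ only increases and because of the test in step 2. Thus $\sigma(x'/g')\le2\lambda g'^2$.

To prove $g'\le s'$, suppose that $i$ is bad at the end. It was then bad throughout. Since initially $\bar g_i/\bar s_i\le\beta^{-2}$, it was halved fewer than $\log_2\beta^{-2}$ times. In every other round $\tau_i>\lambda\bar x_i\bar s_i/4$, so
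$$\omega_i\ge\nu\tau_i/(80r)>J^2\bar x_i\bar s_i,$$
and $\bar x_i\bar s_i$ at least doubled. This product stays in $[\beta^2\nu/Q,\nu]$. Hence $J<\log_2(Q/\beta^4)$, a contradiction.

Finally we bound the cost of random estimates. By (1), $(\hat x+\beta x)^Ts\le2\nu$, so $\bar x^Ts\le3\nu$. Also $\beta g/2\le\bar g\le g/\beta$. The eigenvalues of $H_{x/g}^{-1}H_{\bar x/\bar g}$ are therefore at least $\beta^2$, and their sum is
$$\sum_i(\bar x_i/\bar g_i)\,\sigma_i(x/g)\le(2\lambda/\beta)\,\bar x^Ts\le6\Lambda/\beta.$$
Lemma A.4 supplies each estimate with $\tilde O(\sqrt\Lambda)$ backsolves for $x/g$. □

## 4 A Safeguard Based on Extrapolation

In this section we first show how to turn a rough guess of a central point into a point of the neighborhood. We then state the algorithm and bound its complexity. From now on $r=n$ in the deterministic version and $r=\min(m,n-m)$ in the randomized version.

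The corrector uses the classical artificial problem of [10], with starting weights computed much as in [4].

**Theorem 4.1** *There is a procedure $\mathrm{Correct}(\tilde x,\mu,M)$, for $\tilde x>0$, $\mu>0$ and $M\ge1$, that either reports failure or returns $(x,s)\in\mathcal F^0$ with*
$$x^Ts\le n\mu,\qquad xs\ge\mu e/3.\tag{8}$$
*If all estimates are valid, it uses $O(\log(nM))$ factorizations, each at the cost given in Theorem 3.3, and it succeeds whenever $\tilde x$ is within a factor $M$ of $x(\mu)$.*

**Proof:** Rescale $x$ to $x/\tilde x$ and $s$ to $s\tilde x/\mu$. The target becomes $\mu=1$. The guess is *good* if the central pair $(x^*,s^*)$ has all entries in $[1/M,M]$.

In the randomized version we may assume $r=m$. Otherwise interchange $x$ and $s$. This replaces $\operatorname{range}(A^T)$ by $\operatorname{null}(A)$ and $P_w$ by $W^{-1}-W^{-1}P_{1/w}W^{-1}$, and only these operators are used below.

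Compute the least-norm vectors $x^f,s^f$ satisfying the equality constraints. Report failure if either has Euclidean norm above $M\sqrt n$. This cannot happen for a good guess.

*Starting weights.* Start with $v=e$. Repeat $J_0=\lceil\log_2n\rceil$ times: obtain an estimate $\tilde\sigma$ for $v$, and replace $v$ by $v(e+n\tilde\sigma/r)$. An index with $\sigma_i(v)>r/n$ at the end would have doubled its weight in every round, which would give $\sigma_i(v)\le1/n$. Each round adds at most $4n$ to $V=e^Tv$. Hence
$$v\ge e,\qquad V\le5nJ_0\le5n^2,\qquad V\sigma_i(v)\le5rJ_0=:\Lambda_0.$$

*The artificial problem.* Let $k$ be the least integer for which $D:=\sqrt{2^kn/(10V)}\ge120n^2M$. Then $k=O(\log(nM))$. With $C=4DV$, consider
$$\min\ (s^f)^Tx+Cx_{n+1}\quad\text{s.t.}\quad A(x-x_{n+1}v)=b,\quad e^Tx+x_{n+2}=C,\quad(x,x_{n+1},x_{n+2})\ge0.$$
Its dual slacks are
$$(s,s_{n+1},s_{n+2})=(s^f+u+\vartheta e,\ C-v^Tu,\ \vartheta),\qquad u\in\operatorname{range}(A^T),\ \vartheta\in R.$$
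A backsolve for this problem minimizes a quadratic in $(u,\vartheta)$. The optimal $u$ is a combination of $P_wa$, $P_ww$ and $P_wv$, where $w$ and $a$ consist of the first $n$ weights and right hand sides. It thus costs three backsolves for $A$. Since $n+2\le4n$ and $m+1\le2m$, Section 3 applies to this problem with the same $r$.

Start from $x=x^f+Dv$, $x_{n+1}=\vartheta=D$ and $u=0$, and let $g$ be the vector of dual slacks. Put $\nu_0=10D^2V=2^kn$. We have
$$x_i/v_i,\ s_i\in[D/2,\,3D/2],\qquad x_{n+2}\in[2.5DV,\,3.5DV].$$
The gap is therefore at most $\nu_0$, and all products are at least $\nu_0/(40V)\ge\nu_0/Q$. The last two products are at least $\nu_0/4$, so the last condition in (3) holds for these two indices.

For the other indices, the weights $x_i/s_i$ are at least $v_i/3$, and the weight of index $n+2$ is at least $V$. Let $(u+\vartheta e,-v^Tu,\vartheta)$ have weighted norm at most $1$. Then $|\vartheta|\le V^{-1/2}$ and $(\sum_iv_iu_i^2)^{1/2}\le\sqrt3+1<3$. Thus
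$$(u_i+\vartheta)^2\le16\Lambda_0/V\le640\Lambda_0s_i^2/\nu_0\le\Lambda s_i^2/\nu_0.$$
The starting triple is certified at level $\nu_0$.

*Recovery.* Apply Theorem 3.3 $k$ times. The resulting gap is at most $n$, and all products are at least $3n/(4(n+2))\ge3/8$. The pair $(x-x_{n+1}v,\ s-\vartheta e)$ satisfies the original equality constraints. Return it, unscaled, if it is positive and satisfies (8). Otherwise report failure.

Suppose the guess is good. Extend $(x^*,s^*)$ to the artificial problem by $x^*_{n+1}=\vartheta^*=0$. The extension is feasible, has gap $n$, and satisfies $x^*_{n+2},s^*_{n+1}\ge2DV$. By (1),
$$x^Ts^*+s^Tx^*+2DV(x_{n+1}+\vartheta)\le2n.$$
Hence $x_i,s_i\le2nM$, and so $x_i,s_i\ge3/(16nM)$. Both $x_{n+1}v_i$ and $\vartheta$ are at most $n/D\le1/(120nM)$. The subtraction thus removes at most $1/20$ of each coordinate. Since $(19/20)^2\cdot3/8>1/3$, the test is passed. □

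We can now state the algorithm. Write $\mu_k=(x^k)^Ts^k/n$ and $t_k=\log(\mu_0/\mu_k)$. The doubling and halving of $\delta$ is the usual step control of continuation methods [3].

> **Algorithm 1**
>
> **Input:** $\gamma\in(0,\frac13]$; $\epsilon>0$; $E\ge\log(8n^2/\gamma^2)$; $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.
>
> Set $k=0$ and $\delta=E$. **While** $(x^k)^Ts^k>\epsilon$ **do**
>
> 1. **Mehrotra steps.** Take up to $\lceil E\rceil$ Mehrotra steps from $(x^k,s^k)$, reaching $(x',s')\in\mathcal N_\infty^-(\gamma)$.
> 2. **Test.** Put $\mu=\mu_k\exp(-\delta)$. If $x'^Ts'\le n\mu$, accept $(x',s')$ and go to 5.
> 3. **Predictor.** If $\delta=E$, put $\tilde x=x^k$. Otherwise put $\tilde x=x^k\,(x^k/x^{k-1})^{\delta/(t_k-t_{k-1})}$.
> 4. **Corrector.** Run $\mathrm{Correct}(\tilde x,\mu,\exp(9E))$. If it succeeds, accept its output. Otherwise halve $\delta$ and go to 2.
> 5. **Update.** Let $(x^{k+1},s^{k+1})$ be the accepted pair. Set $\delta_{k+1}=\delta$, double $\delta$, and increase $k$ by one.

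By (8), all iterates lie in $\mathcal N_\infty^-(\gamma)$, and $t_{k+1}-t_k\ge\delta_{k+1}$.

**Lemma 4.2** *Suppose that all estimates are valid. The corrector succeeds if $\delta=E$, or if $[t_{k-1},t_k+\delta]$ lies in one piece.*

**Proof:** By Lemma 2.1, $\|\log x^j-\xi(t_j)\|_\infty\le E/2$ for every iterate. If $\delta=E$, the same lemma gives $\|\log\tilde x-\xi(t_k+\delta)\|_\infty\le2E$.

Otherwise let $a$ be the affine map of the piece, and put $h=\delta/(t_k-t_{k-1})$. Since $\delta\le2\delta_k$, we have $h\le2$. Both $\log x^k$ and $\log x^{k-1}$ are within $3E/2$ of the corresponding values of $a$. Therefore
$$\|\log\tilde x-\xi(t_k+\delta)\|_\infty\le(1+2h)\tfrac32E+E\le9E.$$
In both cases Theorem 4.1 applies. □

The following theorem is our main result.

**Theorem 4.3** *Let $\Pi=\Pi(E)$. Algorithm 1 reaches $x^Ts\le\epsilon$ within*
$$N=O\Big(\min\Big\{\Pi\log\Big(2+\frac L{\Pi E}\Big),\ 1+\frac LE\Big\}\Big)$$
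*iterations. It performs $O(EN)$ factorizations, with $\tilde O(\sqrt r)$ backsolves and $\tilde O(nr^2)$ other operations for each.*

*For $r=n$ the algorithm is deterministic. For $r=\min(m,n-m)$ and any $p\in(0,1)$, the statement holds with probability at least $1-p$, and $\tilde O$ includes a factor $\log((L+E)/p)$.*

**Proof:** Assume first that all estimates are valid. By Lemma 4.2, $\delta$ stays in $\{E,2E,4E,\dots\}$. Each iteration increases $t$ by at least $E$, which gives the second bound.

Divide $[0,L]$ into $\Pi$ pieces, and let $[a,b]$ be one of them. Consider the indices $k$ with $t_k\in[a,b)$, except the first. Call $k$ *long* if $\delta_{k+1}>(b-t_k)/2$. If the corrector fails during iteration $k$, it fails for $\delta=2\delta_{k+1}$, and Lemma 4.2 shows that $k$ is long. Thus either $k$ is long or $\delta_{k+1}=2\delta_k$.

If $k$ is long and $t_{k+1}<b$, then
$$b-t_{k+1}<(b-t_k)/2<\delta_{k+1},$$
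so $k+1$ is long under either alternative. The indices that are not long therefore come first. Along them $\delta_{k+1}$ doubles while staying in $[E,b-a]$. Along the long indices $b-t_k$ at least halves, and the piece is left once $b-t_k\le E$. The piece thus accounts for $O(\log(2+(b-a)/E))$ iterations. Summing over the pieces and using concavity gives the first bound.

Every failure halves $\delta$, and every iteration doubles it once. There are hence at most $2N$ calls of the corrector, each with $O(E)$ factorizations. The Mehrotra steps add $O(EN)$ factorizations with two backsolves each.

As long as the estimates are valid, at most $O((L+E)\log n)$ of them are requested. Use fresh random vectors for each, and divide the failure probability $p$ equally among them. A union bound completes the proof. □

Corollary 2.3 and Proposition 2.4 now give the comparisons announced in the introduction.

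**Corollary 4.4** *Fix $\gamma$ and take $E=\log(8n^2/\gamma^2)$. With the costs and probabilities of Theorem 4.3, the following hold.*

1. *On every problem, Algorithm 1 uses $O(L+\log n)$ factorizations.*
2. *If some method reaches gap $\epsilon$ from $(x^0,s^0)$ in $S$ straight steps contained in $\mathcal N_\infty^-(\gamma)$, then Algorithm 1 uses $O(S\log n\,\log(2+L/S))$ factorizations.*
3. *On problem (2), with the start and accuracy of Proposition 2.4, every such method takes $\Omega(n/\log n)$ steps. Algorithm 1 uses $O(\log^2n)$ factorizations and $\tilde O(\sqrt n)$ backsolves in total.*

## 5 Superlinear Convergence

In [17], superlinear convergence is obtained by changing Mehrotra's centering parameter. Here it comes from the safeguard, and the Mehrotra steps are left as they are.

**Theorem 5.1** *Run the deterministic version of Algorithm 1 without its stopping test. There is a problem-dependent $c>0$ such that $\mu_k\le\mu_0\exp(-c\,2^k)$ for all large $k$. Each of these iterations uses $O(E)$ factorizations.*

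**Proof:** The central path converges to a strictly complementary solution [16]. For each $i$, one of $x_i(\mu)$ and $s_i(\mu)$ therefore has a positive limit. Consequently some half-line $[t^*,\infty)$ is a piece. Once $t_{k-1}\ge t^*$, Lemma 4.2 excludes failures. From then on each iteration calls the corrector at most once, and $\delta_{k+1}=2\delta_k$. The claim follows from $t_k\ge\delta_k$. □

## 6 Final Remarks

We have bounded the factorizations and backsolves of a Mehrotra-type algorithm by the number of power-law pieces of the central path. The bound can lie well below the straight line complexity. The guarantee comes entirely from the safeguard, and Mehrotra's steps are accepted whenever they meet the current target.

The result has three limitations.

- The factor $\log(2+L)$ remains. The bounds in [2, 6] do not depend on $\epsilon$, and neither do strongly polynomial bounds of high degree such as [20].
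- We do not improve the worst-case arithmetic complexity of [8].
- The constants are large. We have studied neither rounding errors nor practical performance.

It would be interesting to know whether the factor $\log(2+L)$ can be removed. Another question is whether the predictor extends to semidefinite optimization, where fractional exponents arise when strict complementarity fails.

## A Appendix

This appendix proves the four auxiliary results used in Section 3.

**Lemma A.1** *Let $\chi\in C^2(R)$ satisfy $0<\chi''\le|\chi'|$. Then*
$$\chi(a)-\chi(b)-\chi'(b)(a-b)\ge\Big(\sqrt{|\chi'(a)|}-\sqrt{|\chi'(b)|}\Big)^2.$$

**Proof:** By reflection we may assume $\chi'>0$. Put $p=\chi'(a)$ and $q=\chi'(b)$. The left side equals
$$\int_b^a(\chi'-q)\ \ge\ \int_b^a(\chi'-q)\frac{\chi''}{\chi'}=p-q-q\log(p/q).$$
Now use $\log(p/q)\le2(\sqrt{p/q}-1)$. □

The next lemma is the Rademacher–Menshov argument.

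**Lemma A.2** *Let $T\ge2$, and let vectors $a_0,\dots,a_{T-1}$ satisfy $\|a_t-a_l\|_2^2\le V_t-V_l$ for $l<t$. Then*
$$\sum_i\max_ta_{t,i}^2\le2\|a_0\|_2^2+2\lceil\log_2T\rceil^2(V_{T-1}-V_0).$$

**Proof:** Put $d=\lceil\log_2T\rceil$. Every interval $[0,t]$ is a union of at most $d$ nonoverlapping dyadic intervals. Thus $(a_{t,i}-a_{0,i})^2$ is at most $d$ times the sum of the squared increments of coordinate $i$ over all dyadic intervals in $[0,T-1]$. After summation over $i$, each of the $d$ lengths contributes at most $V_{T-1}-V_0$ to that sum. Finally, $a_{t,i}^2\le2a_{0,i}^2+2(a_{t,i}-a_{0,i})^2$. □

**Lemma A.3** *In Lemma 3.2, all the points required by (5) can be found with no backsolves and $\tilde O(nr^2)$ operations in total.*

**Proof:** Keep an orthonormal basis of the current subspace, and start from $u=u_t-\alpha_th_t$. Let $\rho$ and $H$ be the gradient and Hessian of the restriction of $f$. While $\|\rho\|>\delta_0$, take the regularized Newton step $d=-(H+4\|\rho\|I)^{-1}\rho$, as in [7]. When $\|\rho\|\le\delta_0$, test the midpoints in (5). If one test fails, move to that midpoint and continue. Since $-B\le f\le0$, there are at most $T$ midpoint moves in total.

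Put $\theta=\langle Hd,d\rangle$. We have $\|d\|\le\frac14$, each $q_i$ is $1$-Lipschitz in $u$, and $\log\varphi''$ is $2$-Lipschitz. Termwise Taylor expansion gives
$$f(u+d)\le f(u)-\theta/6-4\|\rho\|\|d\|^2,\qquad\|\rho^{\rm new}\|\le4\|\rho\|\|d\|+2\theta.$$
Hence a Newton step either lowers $f$ by at least $\|\rho\|/64\ge\delta_0/64$ or halves $\|\rho\|$.

On $\{f\le0\}$ we have $\|\nabla f\|\le\eta x^Ts+e^T\zeta\le2B$. The total number of Newton steps is therefore $O((B/\delta_0+T)\log(B/\delta_0))$. Since $B/\delta_0=O(\Lambda\ell^3)$, this is $\tilde O(r)$. Each step, and each round of midpoint tests, costs $O(nT^2)=\tilde O(nr)$ operations. □

The last lemma combines the random projection of [18] with Chebyshev iteration.

**Lemma A.4** *Let $H_w$ be factorized, and let $aH_w\preceq H_{w'}\preceq bH_w$ with known $0<a\le b$. With $O(\sqrt{b/a}\,\log(n/p))$ backsolves one finds $\tilde\sigma$ such that $\sigma(w')\le\tilde\sigma\le2\sigma(w')$ with probability at least $1-p$.*

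**Proof:** Chebyshev polynomials give a polynomial $\psi$ of degree $O(\sqrt{b/a})$ with $|1-t\psi(t)|\le0.1$ on $[a,b]$. For a standard Gaussian vector $\mathbf g$, compute
$$\psi(P_wW')P_w(W')^{1/2}\mathbf g=A^T\psi(H_w^{-1}H_{w'})H_w^{-1}A(W')^{1/2}\mathbf g.$$
Diagonalizing $H_w$ and $H_{w'}$ simultaneously shows that its $i$th entry is a centered Gaussian with variance between $0.81\sigma_i(w')$ and $1.21\sigma_i(w')$.

Average the squared entries over $O(\log(n/p))$ independent samples. By the chi-square tail bound, with probability at least $1-p$ every average is between $0.9$ and $1.1$ times its variance. Multiplying the averages by $1.4$ gives $\tilde\sigma$. □
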